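# Collapse and a Sharp Finite-Horizon Phase Transition in the Leitner Queue Network

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can a learner master flashcards on a fixed review budget? Reddy, Labutov, Banerjee and Joachims posed this question for a network of first-in-first-out decks in which new cards arrive as a Poisson process and recall decays while a card waits. Their heuristic analysis predicts a positive maximum learning rate, with a phase transition above it. We analyze the network without that approximation. We allow any first-deck forgetting curve that is log-convex and decays at least polynomially at every scale.

First, the long-run learning rate is zero for every arrival rate and every rule for choosing decks. Under exponential forgetting, only finitely many cards are ever mastered. Second, the phase transition does exist over a long finite horizon $T$. For fixed review rates, we give a formula for the critical arrival rate that is exact up to a factor $1+o(1)$ as $T\to\infty$. Third, we use these results to optimize the schedule. With exponential forgetting at rate $\theta$ and budget $U$, the best arrival rate and review policy master

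$$T\exp\Big(-(1+o(1))\sqrt{2\ln(1+\theta/U)\ln T}\Big)$$

cards in expectation. With power-law forgetting of exponent $a$, the answer is $\Theta(T/(\ln T)^a)$, and the best fixed review rates are determined by a convex program.

## 1 Introduction

A learner who studies flashcards must divide limited time between new cards and old ones. The *Leitner system* organizes this work into decks. A card moves up one deck when it is recalled and down one deck when it is forgotten. It is mastered when it leaves the top deck.

Reddy, Labutov, Banerjee and Joachims [1] turned this procedure into a stochastic model, the *Leitner Queue Network*. Its distinctive feature is that routing depends on waiting time: a card that has waited longer is more likely to be sent back. To make the model tractable, they introduced a *mean-recall approximation*, which replaces each delay by an independent exponential variable. The approximation yields a positive maximum learning rate and a schedule that attains it. In simulations and in an experiment with human learners, they saw throughput rise with the arrival rate and then fall sharply. They named a rigorous analysis of the network as the main open problem, and also asked about the transient regime and richer memory models.

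This paper gives such an analysis. The steady state described by the approximation does not exist. Sooner or later the first deck becomes long, its cards are forgotten while they wait, and the forgotten cards keep it long. The phase transition is nevertheless real. It separates the arrival rates at which this collapse comes after the end of study from those at which it comes near the beginning. We find its location.

### 1.1 Related Work

The closest work is [1]. Novikoff, Kleinberg and Strogatz [2] studied unending learning under deterministic spacing constraints, a model without random failures. Later work on optimal review treats individual cards by stochastic control [3, 4], or gives approximation guarantees for teaching a finite set of cards [5]. We know of no earlier rigorous result on the throughput of the Leitner Queue Network with its true delays.

Long periods of normal operation followed by permanent congestion are familiar from random access protocols. Uncontrolled ALOHA transmits only finitely many packets [6], exponential backoff is ultimately unstable [7], and the operating time of ALOHA has been analyzed asymptotically [8]. Related metastability occurs in networks with mobile servers [9] and in wireless uplinks [10]. These examples suggest the qualitative part of Theorem 1 and the comparison with a birth–death chain.

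The difficulty here is that the backlog is not a Markov chain. Every card has an age, and the delays of different cards overlap. Recent work on retry storms in software handles a similar feedback through approximate, calibrated Markov chains [11]. We work with the exact process. The advantage of newest-first service under overload, which appears in Proposition 5, is an old observation [12].

### 1.2 Our Contributions

All three contributions assume Poisson arrivals, first-in-first-out (FIFO) decks, and the memory models of Section 2.1.

1. *No steady state.* Every review policy, including every adaptive one, has long-run learning rate zero (Theorem 1).
2. *A sharp phase transition.* For any number of decks and any fixed review rates, we determine the critical arrival rate $\Lambda(T)$ as $T\to\infty$, including its leading constant. At rate $(1-\varepsilon)\Lambda(T)$ almost all cards are mastered. At rate $(1+\varepsilon)\Lambda(T)$ almost none are (Theorem 2).
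3. *The maximum speed of learning.* For exponential and power-law forgetting, we find how the number of mastered cards grows under the best review policy. We also optimize the threshold over fixed review rates (Corollaries 3 and 4).

Section 2 defines the model and Section 3 states the results. Sections 4–6 prove the two theorems.

## 2 The Model

### 2.1 Memory Models

A card in deck $k\in\{1,\dots,n\}$ that was last seen $t$ time units ago is recalled with probability $R_k(t)$. We call $t$ its *age*. We assume the following throughout.

**Assumption A.** Each $R_k$ is nonincreasing, with $0<R_k(t)<1$ for $t>0$. The first curve $R=R_1$ has the form $R(t)=\exp(-\int_0^t h)$, where $h$ is nonincreasing and $\liminf_{t\to\infty}t\,h(t)>0$.

Monotonicity of $h$ says that older memories decay no faster than younger ones. The assumption covers the model of [1], which is $R_k(t)=e^{-\theta t/k}$. It also covers stretched exponentials and the power laws $R_k(t)=(1+\theta t/k)^{-a}$ for every $a>0$.

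### 2.2 The Leitner Queue Network

Study opportunities, which we call *steps*, form a Poisson process of rate $U$. Independently with probability $\lambda/U$, a step introduces a new card at the back of deck 1. At every other step, a *review policy* selects a deck or idles. The policy may use the entire history and the current time.

The front card of the selected deck, if there is one, is reviewed, and its age is reset to zero. From deck $k$ it moves to the back of deck $k+1$ if recalled, and to the back of deck $\max(k-1,1)$ otherwise. A card recalled in deck $n$ is mastered and leaves. Let $M(T)$ count the cards mastered by time $T$. The network starts empty unless stated otherwise.

A *static schedule* has review rates $\mu_1,\dots,\mu_n>0$ with $\lambda+\sum_k\mu_k\le U$. Arrivals and selections of the decks are then independent Poisson processes with these rates. These are the schedules optimized in [1].

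## 3 The Phase Transition and Optimal Schedules

### 3.1 The Critical Arrival Rate

Fix a static schedule and write $\mu=\mu_1$. Let $G_q$ be a sum of $q$ independent mean-one exponential variables. A card that joins deck 1 in position $q$ is recalled with probability

$$p_q=\mathbb E\,R(G_q/\mu).$$

Call decks $2,\dots,n$ the *upper decks*. A card that is alone there is recalled in deck $k$ with probability $r_k=\mathbb E R_k(G_1/\mu_k)$. Its *solo trip* starts in deck 2 and ends in mastery or in a return to deck 1. By the gambler's ruin formula, the probability of mastery is

$$\pi=\Big(\sum_{k=1}^n\prod_{j=2}^k\frac{1-r_j}{r_j}\Big)^{-1}.\tag{1}$$

For $n=1$ the trip is instantaneous and $\pi=1$. Define

$$d_q=\mu\pi p_q,\qquad \Lambda(T)=\max_{m\ge0}\Big(\frac{d_1d_2\cdots d_m}{T}\Big)^{1/(m+1)}.\tag{2}$$

Informally, $d_q$ is the rate of mastery when $q$ cards circulate in deck 1. A birth–death chain with birth rate $\lambda$ and death rates $d_q$ starts to escape to infinity within time $T$ when $\lambda$ passes $\Lambda(T)$.

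We write $\hat p_q$ and $\hat\Lambda(T)$ for the same quantities computed with $\mu=U$ and $\pi=1$.

**Theorem 1 (collapse).** *Under Assumption A, for every $\lambda\in(0,U)$ and every review policy, $M(T)/T\to0$ almost surely. If $\sum_q\hat p_q<\infty$, then $\mathbb E M(\infty)<\infty$. Moreover, there is a constant $C$ such that, for all large $T$, every $\lambda$ and every review policy satisfy*

$$\mathbb E M(T)\le C\,T\hat\Lambda(T).$$

**Theorem 2 (sharp phase transition).** *Under Assumption A, fix review rates $\mu_k>0$ with $\sum_k\mu_k<U$, and fix $\varepsilon\in(0,1)$. The following hold for the static schedule as $T\to\infty$.*

*(a) If $\lambda=(1-\varepsilon)\Lambda(T)$, then $M(T)/(\lambda T)\to1$ in probability.*

*(b) Uniformly over $(1+\varepsilon)\Lambda(T)\le\lambda\le U-\sum_k\mu_k$, we have $\mathbb E M(T)=o(T\Lambda(T))$.*

*Consequently, $\sup_\lambda\mathbb E M(T)\sim T\Lambda(T)$.*

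The last assertion follows from (a), (b) and the bound $\mathbb EM(T)\le\lambda T$.

We will often use another form of (2). Put

$$m(\lambda)=\#\{q\ge1:d_q>\lambda\},\qquad \Psi(\lambda)=\prod_{q\le m(\lambda)}\frac{d_q}{\lambda}.$$

Since $d_q$ decreases to zero, (2) gives, with $\Lambda=\Lambda(T)$,

$$\Psi(\Lambda)=\Lambda T,\qquad \Psi(\lambda)\le(\Lambda/\lambda)^{m(\lambda)}\Lambda T\quad\text{for }\lambda\ge\Lambda.\tag{3}$$

The first identity shows that $\Lambda(T)\to0$. Taking any fixed $m$ in (2) shows that $\Lambda(T)=T^{-o(1)}$.

### 3.2 Features of Optimal Schedules

Let $M^*(T)$ be the supremum of $\mathbb E M(T)$ over all arrival rates and all review policies. Both may depend on $T$.

**Corollary 3 (exponential forgetting).** *Let $R_k(t)=e^{-\theta t/k}$. For fixed review rates,*

$$\Lambda(T)\sim\frac{\sqrt{\mu_1(\mu_1+\theta)}}{\sum_{k=1}^n\prod_{j=2}^k\frac{\theta}{j\mu_j}}\;\exp\Big(-\sqrt{2\ln(1+\theta/\mu_1)\ln T}\Big).$$

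*Furthermore, $M^*(T)=T\exp\big(-(1+o(1))\sqrt{2\ln(1+\theta/U)\ln T}\big)$.*

*Proof.* Here $p_q=e^{-\gamma q}$ with $\gamma=\ln(1+\theta/\mu)$, and $(1-r_j)/r_j=\theta/(j\mu_j)$. With $u=m+1$, the logarithm of the term in (2) is

$$\ln(\mu\pi)+\frac\gamma2-\frac{\gamma u}2-\frac{\ln(\mu\pi T)}u.$$

Its maximum over integers is $\ln(\mu\pi)+\gamma/2-\sqrt{2\gamma\ln T}+o(1)$. Theorem 1 gives the upper bound on $M^*$. Theorem 2, with $\mu_1$ arbitrarily close to $U$, gives the lower bound. ∎

Thus static schedules that spend nearly the whole budget on deck 1 approach the best exponent available to adaptive policies. Under power-law forgetting, every deck keeps a positive share.

**Corollary 4 (power-law forgetting).** *Let $R_k(t)=(1+\theta t/k)^{-a}$ with $a>0$. For fixed review rates,*

$$\Lambda(T)\sim\pi\mu_1\Big(\frac{a\mu_1}{\theta\ln T}\Big)^a.$$

*Furthermore, $M^*(T)=\Theta(T/(\ln T)^a)$. The program*

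$$\text{maximize }(1+a)\ln\mu_1+\ln\pi\quad\text{subject to }\mu_k>0,\ \sum_k\mu_k\le U\tag{4}$$

*has a strictly concave objective and a unique solution $\mu^*$. The rates $(1-\varepsilon)\mu^*$ approach the best leading constant among fixed review rates as $\varepsilon\to0$.*

*Proof.* We have $d_q\sim\pi\mu^{1+a}(\theta q)^{-a}$. For $m=m(\Lambda)$, this gives $\Lambda\sim d_m$ and

$$\ln\Psi(\Lambda)=a\sum_{q\le m}\ln(m/q)+o(m)\sim am.$$

By (3), $am\sim\ln T$. This proves the formula for $\Lambda$, and the two theorems give the order of $M^*$.

Let $X_j$ have survival function $R_j$. Then $1-r_j=\mathbb E e^{-\mu_jX_j}$. Hence

$$\frac{1-r_j}{r_j}=\sum_{i\ge1}\big(\mathbb E e^{-\mu_jX_j}\big)^i$$

is strictly log-convex in $\mu_j$ and tends to infinity as $\mu_j\to0$. By (1) and Hölder's inequality, $1/\pi$ is strictly log-convex in $(\mu_2,\dots,\mu_n)$. The objective in (4) is therefore strictly concave, and it tends to $-\infty$ when any rate tends to zero. ∎

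The collapse depends on two features of the model. One is that arrivals ignore the backlog: introducing a card only after its predecessor is mastered gives a positive rate. The other is the FIFO order.

**Proposition 5.** *Fix positive review rates with $\sum_k\mu_k<U$, and let each deck serve its newest card first. For all sufficiently small $\lambda>0$, $M(T)/T\to\lambda$ almost surely.*

*Proof.* Start from any nonempty state and review a card. Whatever the outcome, that card is now mastered or is the newest card in its deck. With probability bounded below independently of the state and of $\lambda$, the following steps select and recall it until it leaves. So, for small $\lambda$, the number of cards sampled every $n+1$ steps has bounded increments and negative drift away from zero. By Azuma's inequality it is $o(T)$ almost surely. ∎

## 4 Why the Network Collapses

From now on we choose the time unit so that $U=1$. Assumption A then gives $\alpha\in(0,1)$ with $h(t)\ge\alpha/(1+t)$ for all $t$.

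We write $Q$ for the size of deck 1 and $N$ for the number of cards in the network. A *state* lists the cards in each deck with their ages. An *entry* is an instance of a card joining the back of deck 1. Each entry has an independent uniform variable $V$, unobserved until its review, and is *recalled* if $V\le R(\text{delay})$. In a static schedule, a *tick* is a selection of deck 1. Constants $c,C>0$ may change from line to line. They never depend on $\lambda$, $T$ or the initial state.

We use **Harris's inequality** [13]: if $f$ and $g$ are bounded, coordinatewise nondecreasing functions of independent real random variables, then $\mathbb E fg\ge\mathbb Ef\,\mathbb Eg$. The inequality reverses if one of the two is nonincreasing.

**Lemma 6.** *The following hold for $p_q$, and also for $\hat p_q$ with $\mu=1$.*

*(i) $p_{q+1}\ge p_1p_q$.*

*(ii) $p_j\le(3q/j)^\alpha p_q$ for $j\ge q\ge1$.*

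*(iii) $\mathbb E R(G_q/\mu)^2\le2p_q^{1+\beta}$, where $\beta=p_1^2/e$.*

*(iv) Fix $\kappa$, and put $L=\ln(1/p_q)$ and $g=L^{-2}$. As $q\to\infty$ through values with $p_q\ge q^{-\kappa}$, we have $R((1+3g)q/\mu)\ge(1-o(1))p_q$.*

*Proof.* The function $-\ln R$ is concave and vanishes at zero. Hence $R(t+t')\ge R(t)R(t')$, which gives (i). Also, $R(xt)\le R(t)^x$ for $x\le1$, and the reverse holds for $x\ge1$.

For (ii), take $j>q$, and let $X=G_q/\mu$ be an initial part of the sum $X'=G_j/\mu$. The bound on $h$ gives $R(X')\le R(X)\big(\frac{1+X}{1+X'}\big)^\alpha$. For fixed $X'-X$, the ratio increases with $X$. Its mean is at most $\mu/(j-1)+q/j\le3q/j$. Now apply Harris's and Jensen's inequalities.

For (iii), $\mathbb P(G_q\le\beta q)\le(e\beta)^q\le p_q^2$ by (i). Also $R(\beta q/\mu)\le R(q/\mu)^\beta\le p_q^\beta$, because $R$ is convex. Split the expectation at $G_q=\beta q$.

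For (iv), $R((1-g)q/\mu)\ge p_q-e^{-g^2q/2}=(1-o(1))p_q$. Raise this to the power $(1+3g)/(1-g)$ and use $gL\to0$. ∎

### 4.1 A Long First Deck Keeps Growing

Write $\bar p=\hat p$ for a general policy and $\bar p=p$ for a static schedule. Given the history, a card in position $j$ of deck 1 will be recalled with probability at most $\bar p_j$.

The next lemma uses no property of the upper decks. Designate some of the entries that come from outside deck 1 as *deposits*. Suppose that, after any history, the expected number of steps to the next deposit is at most $1/\nu$.

**Lemma 7.** *There is $\varepsilon_0>0$, depending only on $\alpha$, with the following property. Suppose that*

$$b^{-\alpha}+\bar p_{\lceil b/2\rceil}/\nu\le\varepsilon_0,\tag{5}$$

*and that after any history the expected number of steps until $Q\ge b$ is at most $\tau$. Then the steps can be divided into alternating climbs and runs such that:*

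*(i) the expected total number of steps in climbs is at most $2\tau$;*

*(ii) among the first $t$ steps, runs contain at most $(6/\nu)\sum_{j\le t}\bar p_j\le Ct^{1-\alpha}/\nu$ deck-1 recalls in expectation;*

*(iii) a run that ends contains at most twice as many deposits as deck-1 recalls.*

*Proof.* A climb lasts until $Q\ge b$. A run then starts, with $Q_0=b'\ge b$. Let $A_i$ and $Z_i$ count deposits and deck-1 recalls in its first $i$ steps. End the run at the first step $\zeta$ with $Q_\zeta<(b'+A_\zeta)/2$. Since $Q_i\ge b'+A_i-Z_i$, a run that ends has $Z_\zeta>(b'+A_\zeta)/2$. This gives (iii).

Give each initial card weight $1/b'$, and give an entry at step $i<\zeta$ weight $1/(b'+A_i)$. If the run ends, the recalled weight exceeds $1/2$. An entry at step $i<\zeta$ has position at least $(b'+A_i)/2$. By Lemma 6(ii), the expected recalled weight is therefore at most

$$\frac1{b'}\sum_{j\le b'}\bar p_j+\frac1\nu\sum_{k\ge0}\frac{\bar p_{\lceil(b'+k)/2\rceil}}{b'+k}\le C_\alpha\big(b^{-\alpha}+\bar p_{\lceil b/2\rceil}/\nu\big).$$

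For small $\varepsilon_0$ this is at most $1/4$. Each run then ends with conditional probability at most $1/2$, so the expected number of runs is at most two. This gives (i). The same count without weights bounds the expected recalls in the first $t$ steps of one run by $(3/\nu)\sum_{j\le t}\bar p_j$. This gives (ii). ∎

Take the deposits to be the new cards, so that $\nu=\lambda$. Every mastered card arrived during a climb, arrived during a run that has ended, or was recalled from deck 1 during the current run. The expected number mastered in $t$ steps is thus at most $2\lambda\tau+(12/\lambda)\sum_{j\le t}\bar p_j$. Take $t=\lceil2T\rceil$. The number of further steps before time $T$ has bounded mean, so

$$\mathbb E M(T)\le2\lambda\tau+CT^{1-\alpha}/\lambda\qquad(T\ge1).\tag{6}$$

Since $d_{m(\lambda)+1}\le\lambda$, Lemma 6(ii) shows that (5) holds for

$$b=K(m(\lambda)+1),\tag{7}$$

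where $K$ is a large fixed integer. For a general policy, $m(\lambda)$ is computed from $\hat p$. It remains to bound $\tau$.

### 4.2 Proof of Theorem 1

In this proof, $m$ and $\Psi$ are computed with $d_q=\hat p_q$. Start after any history. Let $A_i$ count new cards in the next $i$ steps, and let $E_i$ be the time between steps $i-1$ and $i$. Let $V_i$ be the uniform variable assigned to the entry at step $i$, and draw one even if there is no entry. For steps with $1\le A_i<b$, consider the events

$$V_i>R(E_{i+1}+\dots+E_{i+A_i}).\tag{8}$$

If they all occur, no new card leaves deck 1 before the $b$th arrives. Indeed, the first to leave would have entered at some step $i$ in position at least $A_i$, and so waited at least $A_i$ steps.

Given the arrival steps, the events (8) are increasing in independent variables. The number of steps with $A_i=q$ is geometric with mean $1/\lambda$. By Harris's inequality, all the events occur with probability at least

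$$\prod_{q=1}^{b-1}\frac{\lambda(1-\hat p_q)}{\lambda+\hat p_q}\ge\Big(\frac{1-\hat p_1}2\Big)^b\frac1{\Psi(\lambda)}.$$

An attempt lasts $b/\lambda$ steps on average. Repeating attempts, we may take $2\lambda\tau\le C_1^{m(\lambda)+1}\Psi(\lambda)$ for a constant $C_1>1$.

For fixed $\lambda$, (6) gives $\mathbb EM(T)=O(T^{1-\alpha})$. Markov's inequality and Borel–Cantelli along $T=2^k$ give $M(T)/T\to0$ almost surely. The bound preceding (6) gives $\mathbb EM(\infty)<\infty$ when $\hat p$ is summable.

Finally, if $\lambda\le C_1\hat\Lambda$, use $\mathbb EM(T)\le\lambda T$. Otherwise (3) and (6) give

$$\mathbb EM(T)\le C_1\hat\Lambda T+CT^{1-\alpha}/\hat\Lambda=O(\hat\Lambda T).\qquad∎$$

*Remark.* The first two assertions also hold if exactly every $k$th step introduces a card. Take $\nu=1/k$ in Lemma 7. After any history, $kb$ steps pass without a deck-1 recall with probability at least $(1-\hat p_1)^{kb}$, so $\tau$ is finite.

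### 4.3 The Upper Decks Drain

For the rest of the paper, fix static review rates. Let $\eta=\min_k\mathbb E[1-R_k(G_1)]>0$. A reviewed card is at least as old as the time since the previous step. So, given the history up to that step, a review fails with probability at least $\eta$.

Give each card in deck $k\ge2$ the weight $\sum_{j=2}^k(\eta/2)^j\le1$, and let $Y_i$ be the total weight after $i$ steps. Let $\sigma$ be the first $i\ge0$ at which the upper decks are empty.

**Lemma 8.** *The following hold uniformly over initial states and over $0\le\lambda\le1-\sum_k\mu_k$.*

*(i) $\mathbb P(\sigma>t)\le C(Y_0/t+t^{-\alpha})$.*

*(ii) For each $b\ge1$, with probability at least $1/2$, within $Cb$ steps either the upper decks are empty or $Q\ge b$.*

*(iii) There are $s>0$, $\rho<1$ and an integer $t_0$ such that $\mathbb E e^{sY_t}\le\rho e^{sY_0}+C$ for every positive multiple $t$ of $t_0$.*

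*Proof.* The case $n=1$ is trivial. Otherwise, modify the process by adding a card to deck 2 whenever the upper decks become empty. This changes nothing before $\sigma$. Take the deposits to be demotions into deck 1.

Repeated failures in the lowest nonempty upper deck produce a deposit within $n$ steps, without any tick. This has probability at least $(\eta\min_k\mu_k)^n$. Hence Lemma 7 applies with constant $\nu$, $b$ and $\tau$, and the expected number of deck-1 recalls in $t$ steps is at most $Ct^{1-\alpha}$. With probability tending to one as $t\to\infty$, there are at least $ct$ deposits in these steps. This gives (ii).

A review in a nonempty deck $k\ge2$ changes $Y$ in expectation by at most $-\eta(\eta/2)^k+(\eta/2)^{k+1}<0$. A deck-1 recall increases $Y$ by at most one. In the original process, therefore,

$$\mathbb EY_{t\wedge\sigma}\le Y_0-c\,\mathbb E(t\wedge\sigma)+Ct^{1-\alpha}.$$

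This gives (i).

Choose $t_0$ with $ct_0-Ct_0^{1-\alpha}\ge1$. Each step changes $Y$ by at most one. If $Y_0>t_0$, then $\sigma>t_0$, so $Y_{t_0}-Y_0$ is bounded and has mean at most $-1$. Its exponential moment is at most some $\rho<1$ for small $s$. If $Y_0\le t_0$, then $Y_{t_0}\le2t_0$. Iterating gives (iii), as in the standard drift method [14]. ∎

## 5 Below the Threshold

We show that a network holding $q$ cards masters them at essentially rate $d_q$ or faster. The estimate must hold from every state, and it must control an exponential moment.

**Lemma 9.** *For each $\delta\in(0,1)$ there is $q_0$ with the following property. For every $q\ge q_0$ there is $\ell_q\in[1,q^2]$ such that, for every initial state with $q$ cards, every arrival rate $\lambda\le d_q$ and every $x\ge1+\delta$,*

$$\mathbb E\,x^{-M(\ell_q)}\le\exp\big(-(1-\delta)\ell_qd_q(1-1/x)\big).\tag{9}$$

*Proof.* Let $\kappa=3/\beta$, and let $\varepsilon$ be a sufficiently small multiple of $\delta$. Limits are taken as $q\to\infty$, uniformly in the state, $\lambda$ and $x$.

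**Case 1: $p_q<q^{-\kappa}$.** Take $\ell=q^2$. It suffices to prove

$$\mathbb P(M(\ell)\ge1)\ge(1-\varepsilon-o(1))\ell d_q.$$

With probability $1-o(1)$ there is no arrival by time $\ell$. Conditioning on this event, we may take $\lambda=0$. By Lemma 8(i), with probability $1-o(1)$ the upper decks become empty by time $q^{3/2}$. At that moment either a card has been mastered or all $q$ cards are in deck 1. We restart from the latter situation.

Number the ticks, let $S_i$ be the gaps between them, and let $\iota$ be the tick of the first recall. Put $I=\lfloor(1-\varepsilon)\mu\ell\rfloor$. With $V_i$ the uniform variable used at tick $i$, consider the events

$$V_i\le R(S_{i-q+1}+\dots+S_i),\qquad 2q<i\le I.$$

Each has probability $p_q$ and implies $\iota\le i$. Two such events are independent if their indices differ by at least $q$. By Bonferroni's inequality, Cauchy–Schwarz and Lemma 6(iii), their union has probability at least

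$$(I-2q)p_q-2Iq\,p_q^{1+\beta}-I^2p_q^2=(1-o(1))Ip_q.$$

The union is independent of the first $q$ ticks. Writing $P_0=\mathbb P(\iota\le q)$, we obtain

$$\mathbb P(q<\iota\le I)\ge(1-P_0)(1-o(1))Ip_q.$$

Call the clock *bad* if tick $I$ comes after time $(1-3\varepsilon/4)\ell$, or if some $\lfloor q/2\rfloor$ consecutive gaps among the first $I$ sum to less than $\sqrt q$. This has probability at most

$$e^{-cq^2}+I\frac{(\sqrt q)^{\lfloor q/2\rfloor}}{\lfloor q/2\rfloor!}=o(p_1^q)=o(p_q).$$

Suppose that $\iota\le I$ and that neither defect has appeared by tick $\iota$. The recalled card enters empty upper decks. It passes straight through them with probability $\pi_0=r_2\cdots r_n$, regardless of the cards behind it.

If $\iota>q$, then the next $\lfloor q/2\rfloor$ cards in deck 1 also have ages at least $\sqrt q$. The chance of another deck-1 recall during the trip is then $o(1)$, so the card is mastered with probability at least $\pi-o(1)$. In both estimates, restricting the trip to time $\varepsilon\ell/4$ costs $o(1)$.

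The probability of a mastery in the available time is therefore at least

$$P_0\pi_0/2+(1-P_0)(1-o(1))\pi Ip_q-o(p_q).$$

Since $Ip_q\to0$, this is at least $(1-o(1))\pi Ip_q$, as required.

**Case 2: $p_q\ge q^{-\kappa}$.** Take $L$ and $g$ from Lemma 6(iv), and put $\ell=qL$. Consider $J=\lfloor(1-\varepsilon)\ell/u\rfloor$ consecutive *slots* of $u$ steps each, where $u$ is a fixed multiple of $t_0$ chosen below. Call a quantity *negligible* if it is at most $\exp(-cq/L^4)$ for large $q$. Since $L\le\kappa\ln q$, polynomial factors preserve negligibility.

*Most slots start with small $Y$.* Let $f(Y)=1+\varepsilon'e^{sY}$ and $y=s^{-1}\ln(1/\varepsilon')$. By Lemma 8(iii), a slot multiplies the conditional mean of $f$ by at most $1+C\varepsilon'$. If it starts with $Y>y$, the factor is at most $(1+C\varepsilon')(1+\rho)/2$. Choose $\varepsilon'<1$ so that

$$(1+C\varepsilon')\big((1+\rho)/2\big)^\varepsilon<1.$$

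By Markov's inequality, more than $\varepsilon J$ slots start with $Y>y$ with probability at most $2e^{sq-cJ}$. This is negligible because $J/q\to\infty$.

The value of $y$ does not depend on $u$. Now take $u$ so large that $\mathbb P(\sigma>\varepsilon u)\le\varepsilon$ whenever $Y_0\le y$, that $\varepsilon u\ge1$, and that a solo trip ends in mastery within $\varepsilon u$ steps with probability at least $(1-\varepsilon)\pi$.

*Most slots are ready.* A slot is *ready* if, at its start, $Y\le y$ and deck 1 has at least $u$ cards, the first $u$ of which have ages in $[q/8,(1+2g)q/\mu]$. By Chernoff bounds, all of the following hold during the slots outside an event of negligible probability.

- The slots finish by time $\ell$ and contain at most $gq$ arrivals.
- The first $q$ ticks occur within $2q/\mu$ steps.
- From each step, the next $\lfloor(1+g)q\rfloor$ ticks take time at most $(1+2g)q/\mu$.
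- Any $\lceil q/4\rceil$ consecutive gaps between steps sum to at least $q/8$.

Suppose also that fewer than $q/2$ cards are mastered in the slots. Consider a slot that starts after step $2q/\mu$ with $Y\le y$. It has $Q\ge q/3$, so each of its first $u$ cards has at least $q/4$ later entries behind it. This gives the lower bound on their ages. Each of these cards entered after time zero in position at most $(1+g)q$, which gives the upper bound. Hence at least $(1-2\varepsilon)J$ slots are ready.

*A ready slot has the right chance of a mastery.* Fix a step $j$ of the slot with $\varepsilon u+1<j\le(1-\varepsilon)u$. Every tick in the slot has recall probability at most $R(q/8)=o(1)$. So with probability at least $1-\varepsilon-o(1)$, there is no deck-1 recall before step $j$ and the upper decks are then empty.

The first $j$ steps take time at most $gq/\mu$ with probability $1-o(1)$. By Lemma 6(iv), step $j$ is therefore a deck-1 recall with conditional probability at least $(1-o(1))\mu p_q$. Given this, with probability at least $(1-\varepsilon)\pi-o(1)$ the card is mastered within the slot. These events are disjoint for different $j$. Thus a ready slot contains a mastery with probability at least $(1-C\varepsilon)ud_q$, where $C$ is absolute.

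*Conclusion.* Put $H=(1-C\varepsilon)ud_q(1-1/x)$. Along the slots, $x^{-\#\text{mastered}}e^{H\cdot\#\text{ready}}$ is a supermartingale. Therefore

$$\mathbb E x^{-M(\ell)}\le e^{-(1-2\varepsilon)JH}+(1+\delta)^{-q/2}+\text{negligible}.$$

The quantity $JH$ lies between $cq^{-\kappa}$ and $qLe^{-L}=o(q/L^4)$. The last two terms are thus $o(JHe^{-JH})$, and they can be absorbed by changing $2\varepsilon$ to $3\varepsilon$. This proves (9). ∎

**Proof of Theorem 2(a).** Choose $\delta>0$ with $(1-\delta)/(1-\varepsilon)\ge1+\delta$, and take $q_0$ from Lemma 9.

For $1\le q<q_0$, put $\ell_q=1$. From any state with $q$ cards, a mastery occurs by time 1 with probability at least some $c_0>0$. To see this, prescribe a bounded sequence of steps that fails all cards down to deck 1, fails each once more, and then recalls the front card $n$ times in succession. Require the gaps to be bounded below and to total at most 1. Every prescribed outcome then has probability bounded below. We may assume $c_0\le1-\sum_k\mu_k$.

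Put $m=m(\Lambda)$, $e_q=\min(c_0,(1-\delta)d_q)$ and $x_q=e_q/\lambda$. For large $T$, we have $x_1\ge\dots\ge x_m\ge1+\delta$. Weighting each arrival by $x_q$ changes the arrival rate from $\lambda$ to $e_q$. So, from any state with $1\le q\le m$ cards,

$$\mathbb E_\lambda\,x_q^{N(\ell_q)-q}=e^{\ell_qe_q(1-1/x_q)}\,\mathbb E_{e_q}\,x_q^{-M(\ell_q)}\le1.\tag{10}$$

The inequality follows from Lemma 9 for $q\ge q_0$ and from the definition of $c_0$ for $q<q_0$.

Define $F(0)=0$ and $F(q)=\prod_{i=1}^{\min(q-1,m)}x_i$ for $q\ge1$. Monotonicity of the $x_i$ gives $F(j)\le F(q)x_q^{j-q}$ for all $j\ge0$ and $1\le q\le m$.

Divide time into blocks. A block that starts with $q\ge1$ cards lasts $\ell_q$. When a block ends with an empty network, wait for the next arrival and start a new excursion. By (10), $F(N)$ is a supermartingale at the block ends of an excursion, until $N>m$. So an excursion has a block ending above $m$ with probability at most $1/F(m+1)$.

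At most $\lambda T$ excursions start by time $T$ in expectation. We have $e_q=(1-\delta)d_q$ for all but boundedly many $q$, so (3) gives

$$\frac{\lambda T}{F(m+1)}\le\frac{C\lambda T}{(1+\delta)^m\Psi(\Lambda)}\le C(1+\delta)^{-m}\to0.$$

With probability tending to one, $N(T)$ is therefore at most $m$ plus the number of arrivals in the last $m^2$ time units. By Lemma 6(ii), $m\le C\Lambda^{-1/\alpha}=T^{o(1)}$. Hence $N(T)=o(\lambda T)$ in probability. The number of arrivals is $(1+o(1))\lambda T$ in probability, which proves (a). ∎

## 6 Above the Threshold

The estimate in Section 4.2 loses a constant factor at each level, and so misplaces the threshold by a constant factor. The next lemma removes this loss. Its proof stops counting a card as soon as the card joins deck 1 for the last time. This count depends on the future, but it does so monotonically, and Harris's inequality controls the dependence.

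**Lemma 10.** *Fix $\delta\in(0,1)$, and take $b$ from (7). For all sufficiently small $\lambda$, from every state, the expected number of steps until $Q\ge b$ is at most $(1+\delta)^{2b}\Psi(\lambda)/\lambda$.*

*Proof.* We first consider a state with empty upper decks and $Q<b$.

**Step 1: an auxiliary system.** Attach to each entry an independent solo trip, consisting of a duration and an outcome. If the entry is recalled, its card takes that trip without interacting with other cards. The auxiliary system has the same law as the real one until two cards are travelling at once.

Put $\varepsilon_1=\pi\delta^2/8$. Choose an integer $v\ge3$ such that a solo trip lasts at least an independent time $G_v/\mu$ with probability at most $\varepsilon_1/3$. Then choose an even $q_0>v$ such that

$$p_{q_0}\le\frac{\delta^2}{24},\qquad vp_{q_0/2}\le\frac{\varepsilon_1}3,\qquad 2vp_1^{-v}p_{q_0-v}^\beta\le\frac{\varepsilon_1}3.$$

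Put $z=1-p_{q_0/2}$.

An entry is *regular* if it results from a failed deck-1 review, has position at least $q_0$, and occurs while no card is travelling. The initial cards count as entries that are not regular. A *trip entry* is a return from a trip, or an entry caused by a failed deck-1 review while a card is travelling.

An entry is *spoiled* if it will be recalled and at least one of the following holds:

1. it is not regular;
2. one of the $v$ entries immediately ahead of it in the deck will be recalled;
3. its trip will not finish before the $v$th tick after its recall.

Suppose that no entry made so far is spoiled. Then recalls are more than $v$ ticks apart, at most one card travels at a time, and each trip accounts for at most $v$ trip entries. Also, every trip entry has position at least $q_0/2$. Indeed, the traveller entered in some position $j\ge q_0$, and at most $\lceil j/(v+1)\rceil\le j/2$ of the $j$ cards then present have since left the deck.

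**Step 2: a monotone weight.** Let $B(t)$ be the number of cards present initially or introduced by time $t$, minus the number of entries made by time $t$ that are eventually recalled and whose trips end in mastery. Then $0\le B(t)\le N(t)$.

Set $\Delta_0=1$, $\Delta_{q+1}=x_q\Delta_q$ and $\phi(q)=\Delta_0+\dots+\Delta_q$, where now

$$x_0=\frac2{1-p_1},\qquad x_q=\frac8{\delta(1-p_1)\lambda}\ \ (1\le q<q_0),\qquad x_q=(1+\delta)\max(1,d_q/\lambda)\ \ (q\ge q_0).$$

Every $x_q$ is at least $1+\delta$. Hence $\Delta_q$ increases and $\phi(q)\le2\Delta_q/\delta$.

Let $w(t)=0$ if some entry made by time $t$ is spoiled. Otherwise let

$$w(t)=z^{\,v\cdot\#\{\text{eventually recalled entries}\}-\#\{\text{trip entries}\}}\le1,$$

where both counts refer to entries made by time $t$. Our weight is $W(t)=w(t)\phi(B(t))$. It changes only when an entry is made.

Condition on the history up to time $t$, including the trips attached to all entries made so far. Write $\mathbb E_t$ for this conditional expectation. The remaining randomness in $w(t)$ and $B(t)$ consists of the time $S_1$ to the next tick, the later gaps $S_2,S_3,\dots$, and the uniform variables of the cards in deck 1. These *hidden variables* are independent.

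Increasing a hidden variable can only turn recalls into failures and give trips more time to finish. Thus **both $w(t)$ and $B(t)$ are nondecreasing in every hidden variable.**

**Step 3: the drift.** There are three kinds of entries.

*Trip entries.* Such an entry sends $W$ to zero if it will be recalled, and to $W/z$ otherwise. Unless $W$ is already zero, its position is at least $q_0/2$, so it fails with probability at least $z$. Failure is an increasing event. By Harris's inequality, the expected change in $W$ is nonnegative.

*Arrivals.* A new card in position $j+1$ sends $W$ to zero if it will be recalled, and to $w\phi(B+1)$ otherwise. By Harris's inequality, the new expected weight is at least $(1-p_{j+1})\mathbb E_t[w\phi(B+1)]$. When $w>0$, we have $B\le j+1$. Arrivals therefore increase the expected weight at rate at least $\mathbb E_t[w\,\Gamma(B)]$, where

$$\Gamma(q)=\lambda\big[(1-p_{q\vee1})\Delta_{q+1}-p_{q\vee1}\phi(q)\big].$$

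*Ticks while no card is travelling.* Let $Q=j$, so that $B\le j$. If the front card is recalled, $W$ does not change. If it fails, then $B\ge1$ and the card re-enters in position $j$. For $j<q_0$, the loss is at most $W\mathbf 1_{B\ge1}$.

For $j\ge q_0$, let $X_1$, $X_2$ and $X_3$ indicate, respectively, that the new entry will be recalled and mastered, that it will be recalled, and that it is spoiled. The loss is at most

$$\mathbf 1_{B\ge1}\,w\,\Big[X_1\Delta_B+\big((1-z^v)X_2+X_3\big)\phi(B)\Big].\tag{11}$$

We have $\mathbb EX_1=\pi p_j$, $\mathbb EX_2=p_j$ and $1-z^v\le\varepsilon_1/3$. Condition 3 is independent of the recall, so it contributes at most $\varepsilon_1p_j/3$ to $\mathbb EX_3$. By Lemma 6(i) and (iii), condition 2 contributes at most

$$v\,\mathbb ER(G_{j-v}/\mu)^2\le2vp_{j-v}^{1+\beta}\le\varepsilon_1p_j/3.$$

After averaging over the new entry's uniform variable and trip, each $X_i$ is nonincreasing in the hidden variables. Its coefficient in (11) is nondecreasing. By Harris's inequality, replacing $X_i$ by its mean gives an upper bound.

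Conditioning on a tick at time $t$ amounts to setting $S_1=0$, which can only decrease these coefficients. Since ticks occur at rate $\mu$, and $p_j\le p_B$, the expected rate of loss is at most $\mathbb E_t[w\,\Theta(B)]$, where

$$\Theta(0)=0,\qquad\Theta(q)=2\phi(q)\ \ (1\le q<q_0),\qquad\Theta(q)=(1+\delta/4)d_q\Delta_q\ \ (q\ge q_0).$$

*Comparison.* Our choices give $\Gamma(0)\ge\lambda$, and $\Gamma(q)\ge3\phi(q)$ for $1\le q<q_0$. For $q\ge q_0$,

$$\Gamma(q)\ge(1-\delta/8)\lambda\Delta_{q+1}\ge(1+3\delta/4)\max(\lambda,d_q)\Delta_q.$$

In all cases,

$$\Gamma(q)-\Theta(q)\ge\frac{\delta^2}4\lambda\,\phi(q).\tag{12}$$

**Step 4: reaching level $b$.** Let $\tau_b$ be the first time at which $Q\ge b$. Up to this time, $W\le\phi(b+1)$. Write the change in $e^{-\delta^2\lambda t/4}W(t)$ as the sum of its jumps minus its continuous decay. Replace each jump by its conditional expectation, and compensate the arrival and tick processes by their rates. Then (12) gives

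$$\mathbb EW(0)\le\mathbb E\big[e^{-\delta^2\lambda(t\wedge\tau_b)/4}W(t\wedge\tau_b)\big]\le\phi(b+1)\Big(\mathbb P\big(\tau_b\le t,\ W(\tau_b)>0\big)+e^{-\delta^2\lambda t/4}\Big).$$

By Harris's inequality, $\mathbb EW(0)\ge\prod_{j\le b}(1-p_j)=e^{-o(b)}$ as $\lambda\to0$. Also,

$$\phi(b+1)\le C(1+\delta)^b\Psi(\lambda).$$

With $m=m(\lambda)$, Lemma 6(i) gives $\lambda\ge\mu\pi p_1^{m+1}$, so $\ln\Psi(\lambda)\le m\ln(1/\lambda)\le Cb^2$. Taking $t=C'b^2/\lambda$ with $C'$ large, we obtain

$$\mathbb P\big(\tau_b\le t,\ W(\tau_b)>0\big)\ge\frac{e^{-o(b)}}{(1+\delta)^b\Psi(\lambda)}.$$

On this event no two cards have travelled at once. The bound therefore holds for the probability that the real network reaches $Q\ge b$ by time $t$.

From an arbitrary state, Lemma 8(ii) brings us within $Cb$ steps, with probability at least $1/2$, either to $Q\ge b$ or to a state of the kind just treated. Repeating these attempts, the expected time to reach $Q\ge b$ is at most

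$$Cb^2e^{o(b)}(1+\delta)^b\Psi(\lambda)/\lambda.$$

Steps occur at rate one, so this also bounds the expected number of steps. Since $b\to\infty$ as $\lambda\to0$, the lemma follows. ∎

**Proof of Theorem 2(b).** Choose $\delta$ with $(1+\delta)^{4K}\le(1+\varepsilon)^{1/2}$. Fix $\lambda_0>0$ so small that Lemma 10 applies for $\lambda\le\lambda_0$ and $m(\lambda_0)\ge1$. For $(1+\varepsilon)\Lambda\le\lambda\le\lambda_0$, Lemma 10, (6) and (3) give

$$\frac{\mathbb EM(T)}{\Lambda T}\le2(1+\varepsilon)^{-m(\lambda_0)/2}+\frac{CT^{-\alpha}}{\Lambda^2}.$$

The last term tends to zero because $\Lambda=T^{-o(1)}$. For $\lambda>\lambda_0$, Section 4.2 gives $\mathbb EM(T)=O(T^{1-\alpha})=o(\Lambda T)$ uniformly in $\lambda$. Let $T\to\infty$ and then $\lambda_0\to0$. ∎

## 7 Conclusion and Open Questions

With Poisson arrivals and FIFO decks, the Leitner Queue Network cannot sustain a positive learning rate under any of the memory models considered here. Over a long finite horizon, it has the sharp phase transition anticipated in [1], and (2) gives its location. The critical rate is determined by the chance that a card survives a long first deck and the chance that it then crosses the upper decks alone. Within the model, a positive rate is restored by tying arrivals to progress or by reviewing the newest cards first.

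Several questions remain. Theorem 2 fixes the parameters as $T\to\infty$ and gives no error bound for short sessions. A version uniform in the review rates and the difficulty would cover easy material studied near the full budget. For power-law forgetting, we have determined the optimum over adaptive review policies only up to a constant factor. The maximum rate under newest-first order is unknown. Finally, the model gives no extra benefit for a recall after a long delay, and it would be useful to know how such a spacing effect changes the threshold.
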